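\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PD}{\mathbb{P}}
\newcommand{\fro}[1]{\|#1\|_F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\Com}{Com}
\DeclareMathOperator{\Pair}{Pair}

\title{The Fisher--Rao Distance in Gaussian Regression and Graphical Models:\\
Closed-Form Bounds and Hardness of Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complexity of computing the Fisher--Rao distance between two members of a Gaussian linear regression model or of a Gaussian graphical model. For centered Gaussians with unrestricted covariance, one eigendecomposition gives this distance. For structured models, it has been open whether the distance can be approximated to any prescribed accuracy in polynomial time. We show that it cannot unless $\mathrm{P}=\mathrm{NP}$: approximation within some absolute factor $1+\varepsilon_0$ is NP-hard, both for multivariate regression and for decomposable graphical models, even on inputs of bounded condition number. For regression we complement this with a closed-form $\sqrt2$-approximation. As a special case, the Calvo--Oller lower bound for multivariate normals is always within a factor $\sqrt2$ of the true distance, and this constant is sharp. Both results come from rewriting the problem over larger positive definite matrices.
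\end{abstract}

\section{Introduction}
Gaussian linear models appear in multi-output regression, in discriminant analysis, and as policies in reinforcement learning. Given regressors $x\in\R^m$ with $\mathbb{E}\,xx^T=I$, the response $y\in\R^d$ has the law $\mathcal N(Bx,\Sigma)$, where $B\in\R^{d\times m}$ and $\Sigma\succ0$. The Fisher information of this model is the Riemannian metric
\begin{equation}\label{eq:metric}
 ds^2=\tr\bigl(dB^T\Sigma^{-1}dB\bigr)+\tfrac12\tr\bigl((\Sigma^{-1}d\Sigma)^2\bigr).
\end{equation}
The choice $m=1$, $x\equiv1$ gives the family of all normal laws $\mathcal N(\mu,\Sigma)$. Given two parameter values, we wish to compute their \emph{Fisher--Rao distance}~\cite{rao},
\begin{equation}\label{eq:rho}
 \rho:=\inf\Bigl\{\int_\gamma ds\ :\ \gamma\text{ joins }(B_0,\Sigma_0)\text{ to }(B_1,\Sigma_1)\Bigr\}.
\end{equation}
The same definition applies to any smooth statistical model. We also treat Gaussian graphical models, where a graph prescribes zeros of the precision matrix.

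Formulas for \eqref{eq:rho} are known only in special cases. In general one relies on bounds or on local numerical methods, and approximation with a guarantee has become a subject of its own~\cite{pinele,nielsen-simple,nielsen-bounds}. We ask whether there is a \emph{polynomial-time approximation scheme}: for each fixed $\varepsilon>0$, a polynomial-time algorithm that maps rational inputs to a number in $[\rho,(1+\varepsilon)\rho]$.

\paragraph{Difficulties and motivation.}
There are good reasons to expect such a scheme. The regression model is a homogeneous space, and its Kullback--Leibler divergence and maximum likelihood estimator are explicit. It also embeds isometrically in a cone of positive definite matrices, where squared distance is geodesically convex and has a closed form.

However, geodesics of the cone leave the model, and the metric \eqref{eq:metric} has some positive sectional curvatures once $d\ge2$~\cite{skovgaard}. A geodesic found by a local method therefore comes with no certificate of being shortest. We show that this difficulty cannot be removed. A second, larger cone gives an exact formula in which all the nonconvexity sits in one skew-symmetric matrix. At a suitable scale the formula becomes a low-rank approximation problem with two competing subspaces, and that problem encodes maximum cut.

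\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We give a closed-form $\sqrt2$-approximation of \eqref{eq:rho} for all $d$ and $m$, together with a curve that achieves it (Theorem~\ref{thm:sqrt2}). For $m=1$ this determines the worst-case ratio of the Calvo--Oller bound.
\item We express \eqref{eq:rho} exactly as a minimum over skew-symmetric $d\times d$ matrices (Theorem~\ref{thm:exact}).
\item We prove that approximating \eqref{eq:rho} within an absolute constant factor is NP-hard (Theorem~\ref{thm:main}). The same holds for decomposable Gaussian graphical models (Theorem~\ref{thm:graph}). To our knowledge these are the first hardness results for the Fisher--Rao distance in a Gaussian model.
\end{itemize}
The hardness proof uses a number of regressors that grows with $d$. It makes no claim about the case $m=1$.

\subsection{Related work}
Most earlier work concerns $m=1$. The univariate and common-mean distances are classical~\cite{atkinson,skovgaard}. Eriksen~\cite{eriksen} and Calvo and Oller~\cite{co91} solved the geodesic equation for given initial velocity, and Han and Park~\cite{han} treated the two-point problem by shooting. Calvo and Oller~\cite{co90} obtained a lower bound by embedding normal laws among matrices of order $d+1$. Its accuracy is examined numerically in~\cite{nielsen-simple}, and further bounds are collected in~\cite{pinele}. Our upper bound uses block coordinates in which the corner of the embedded matrix is free to vary. For a scalar corner these coordinates appear in~\cite{co90} and in the reformulation of Gaussian likelihoods by Hosseini and Sra~\cite{hs}. The factor $\sqrt2$ has a precedent in the bound of Nesterov and Todd~\cite{nt} on the length of primal--dual central paths.

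Kobayashi~\cite{kobayashi} explained Eriksen's solution through a Riemannian submersion from a symmetric space of matrices of order $2d+1$. Theorem~\ref{thm:exact} extends his submersion to $m$ regressors and writes out the distance to a fiber. Nielsen~\cite{nielsen-cone} reports a $(1+\varepsilon)$-approximation for $m=1$ that projects the geodesic between two \emph{fixed} lifts of the endpoints. Such a projection gives an upper bound but need not be shortest. On the bivariate example of that paper, the method returns $3.1996$ and shooting returns $3.1329$. A numerical search over the single variable in Theorem~\ref{thm:exact} gives about $3.133$.

On the complexity side, the total variation distance between Gaussians can be approximated to any relative accuracy in polynomial time~\cite{bfs}. Quadratic optimization over Grassmannians is NP-hard~\cite{lly}. We need a version with only two input matrices of bounded norm and with a gap proportional to the dimension. To get it we apply property (T) to a conjugation action, a device known from dimension expanders and quantum expanders~\cite{lz,harrow}.

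\section{Background on Fisher--Rao geometry}
We write $\|\cdot\|$ for the operator norm, $\fro{\cdot}$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Constants in $O(\cdot)$ are absolute, and for matrices $O(\cdot)$ refers to the operator norm.

A \emph{projector} is an orthogonal projector of any rank, and $\Pi^\perp=I-\Pi$. For symmetric $Y$, let $\lfloor Y\rceil$ be the spectral projector for the eigenvalues above $1/2$. Since $\fro{\Pi-Y}^2=\tr Y^2+\tr\Pi(I-2Y)$, it is a projector nearest to $Y$. Hence every projector $\Pi$ satisfies
\begin{equation}\label{eq:round}
 \fro{\Pi-\lfloor Y\rceil}\le2\fro{\Pi-Y}.
\end{equation}

\subsection{The positive definite cone}
Let $\PD^n$ be the cone of positive definite $n\times n$ matrices with the metric $\frac12\tr((S^{-1}dS)^2)$. This is the Fisher metric of centered Gaussians, whether $S$ denotes the covariance or the precision. Congruences and inversion are isometries. If $S_1=S_0^{1/2}e^HS_0^{1/2}$, the unique geodesic from $S_0$ to $S_1$ is $S_0^{1/2}e^{tH}S_0^{1/2}$, $0\le t\le1$. It is shortest, and its length is $\fro H/\sqrt2$~\cite[Ch.~6]{bhatia}.

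Every $S\in\PD^{d+m}$ has a unique representation
\begin{equation}\label{eq:block}
 S(B,\Sigma,\Gamma)=\begin{pmatrix}I&B\\0&I\end{pmatrix}
 \begin{pmatrix}\Sigma&0\\0&\Gamma\end{pmatrix}
 \begin{pmatrix}I&0\\B^T&I\end{pmatrix}
 =\begin{pmatrix}\Sigma+B\Gamma B^T&B\Gamma\\ \Gamma B^T&\Gamma\end{pmatrix}
\end{equation}
with $\Sigma,\Gamma\succ0$. Undoing the congruence turns $dS$ into $\bigl(\begin{smallmatrix}d\Sigma&dB\,\Gamma\\ \Gamma dB^T&d\Gamma\end{smallmatrix}\bigr)$. The metric of the cone is therefore
\begin{equation}\label{eq:split}
 \tr\bigl(\Gamma\,dB^T\Sigma^{-1}dB\bigr)+\tfrac12\tr\bigl((\Sigma^{-1}d\Sigma)^2\bigr)+\tfrac12\tr\bigl((\Gamma^{-1}d\Gamma)^2\bigr).
\end{equation}

\subsection{Regression and graphical models}
By \eqref{eq:split}, the regression model is the slice $\Gamma=I$ with the induced metric. The Gaussian graphical model of a graph on $n$ vertices is also a slice. It consists of the precision matrices $S\in\PD^n$ with $S_{ij}=0$ whenever $i\ne j$ are not adjacent. In both cases the Fisher--Rao distance is measured along curves that stay in the slice.

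Throughout, $\Delta=B_1-B_0$ and $C=\Delta\Delta^T$. The next lemma lets us round inputs and duplicate regressors.

\begin{lemma}\label{lem:C}
For fixed $\Sigma_0,\Sigma_1$, the distance \eqref{eq:rho} is a function $\rho(C)$ of $C$ alone. If $C'\succeq cC$ with $0<c\le1$, then $\rho(C')^2\ge c\,\rho(C)^2$.
\end{lemma}
\begin{proof}
The squared distance is the infimum of the energy of curves on $[0,1]$. Fix the curve $\Sigma_t$ and put $\bar\Sigma=\int_0^1\Sigma_t\,dt$. The energy is a convex quadratic in $\dot B$. Under the constraint $\int\dot B=\Delta$ it is minimized by $\dot B_t=\Sigma_t\bar\Sigma^{-1}\Delta$. Thus
\[
 \rho^2=\inf_{(\Sigma_t)}\Bigl\{\tr(C\bar\Sigma^{-1})+\tfrac12\int_0^1\tr\bigl((\Sigma_t^{-1}\dot\Sigma_t)^2\bigr)\,dt\Bigr\},
\]
and both claims follow.
\end{proof}

\section{Problem reformulation}
We rewrite \eqref{eq:rho} twice. Matrices of order $d+m$ give an approximation in closed form. Matrices of order $2d+m$ give an exact formula with one remaining minimization.

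\subsection{A closed-form approximation}
Put $S_i=S(B_i,\Sigma_i,I)$ and $H=\log(S_0^{-1/2}S_1S_0^{-1/2})$. Split $H=H_+-H_-$ into its positive and negative parts, and let $\rho_\pm=\fro{H_\pm}/\sqrt2$.

\begin{theorem}\label{thm:sqrt2}
For all $d$ and $m$,
\[
 \sqrt{\rho_+^2+\rho_-^2}\ \le\ \rho\ \le\ \rho_++\rho_-\ \le\ \sqrt2\,\sqrt{\rho_+^2+\rho_-^2}.
\]
\end{theorem}
\begin{proof}
The left side is the distance from $S_0$ to $S_1$ in the whole cone, so it is at most $\rho$.

For the upper bound consider the curves
\[
 S_0^{1/2}e^{tH_+}S_0^{1/2}\qquad\text{and}\qquad S_0^{1/2}e^{H+tH_-}S_0^{1/2},\qquad 0\le t\le1.
\]
They start at $S_0$ and $S_1$, end at the same point, and have lengths $\rho_+$ and $\rho_-$. Since $H,H_+,H_-$ commute, the first curve stays above $S_0$ and the second above $S_1$ in the semidefinite order. The lower right block therefore satisfies $\Gamma\succeq I$ along both.

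Write the curves in the coordinates \eqref{eq:block} and discard $\Gamma$. Together they give a curve in the regression model from $(B_0,\Sigma_0)$ to $(B_1,\Sigma_1)$. When $\Gamma\succeq I$, the form \eqref{eq:split} dominates \eqref{eq:metric}, so this curve has length at most $\rho_++\rho_-$. The last inequality is Cauchy--Schwarz.
\end{proof}

For $m=1$ the left side is the Calvo--Oller bound. We show below that the ratio $\sqrt2$ is approached already when $d=1$.

\subsection{An exact formula}
\begin{theorem}\label{thm:exact}
For a skew-symmetric $Z\in\R^{d\times d}$ let
\[
 M_Z=\tfrac12\,\Sigma_0^{-1/2}\bigl(\Sigma_0+\Sigma_1+\tfrac12C+Z\bigr)\Sigma_1^{-1/2}.
\]
All singular values of $M_Z$ are at least $1$, and
\begin{equation}\label{eq:exact}
 \rho^2=2\min_{Z=-Z^T}\ \sum_{i=1}^d\arccosh^2\sigma_i(M_Z).
\end{equation}
\end{theorem}
\begin{proof}
Add a skew-symmetric coordinate $Z$ to $(B,\Sigma)$ and define
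\[
 J=\begin{pmatrix}0&0&I_d\\0&-I_m&0\\I_d&0&0\end{pmatrix},\qquad
 F=\begin{pmatrix}I_d\\B^T\\ \Sigma+\frac12BB^T+Z\end{pmatrix},\qquad
 G=JF\Sigma^{-1}F^TJ-J.
\]
The form $J$ has signature $(d,d+m)$, and $F^TJF=2\Sigma$. So $F$ spans a $d$-plane on which $J$ is positive definite. Every such plane arises from exactly one triple $(B,\Sigma,Z)$, because $J$ is nonpositive on vectors whose first block vanishes.

The matrix $JG$ acts as $+1$ on this plane and as $-1$ on its $J$-orthogonal complement. Hence $G$ belongs to
\[
 \mathcal G=\{G\in\PD^{2d+m}:\ G=JG^{-1}J\}.
\]
Conversely, for $G\in\mathcal G$ the matrix $JG$ is an involution. Its two eigenspaces are $J$-orthogonal, and $J$ is positive on one and negative on the other. So the triples parametrize $\mathcal G$, and they are recovered smoothly from the last block column of $G$. The set $\mathcal G$ is the fixed set of an isometry of the cone. By uniqueness of geodesics, it contains the geodesic between any two of its points.

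Take two triples. Choose a basis in which $J=\diag(I_d,-I_{d+m})$ and the first plane is spanned by the first $d$ basis vectors. The second plane is the graph of a strict contraction. After a singular value decomposition it is spanned by vectors $e_i\cosh a_i+e_{d+i}\sinh a_i$, $i\le d$. In this basis $G_0=I$, and $G_1$ has the eigenvalues $e^{\pm2a_i}$ and $1$. The squared distance from $G_0$ to $G_1$ is thus $4\sum_ia_i^2$.

The numbers $\cosh a_i$ are the singular values of the matrix of $J$-inner products between $J$-orthonormal bases of the two planes. One such matrix is
\[
 (2\Sigma_0)^{-1/2}F_0^TJF_1(2\Sigma_1)^{-1/2}=M_\Omega,\qquad
 \Omega=Z_1-Z_0+\tfrac12(B_1B_0^T-B_0B_1^T).
\]
Expanding its Frobenius norm gives
\[
 4\sum_i\sinh^2a_i=\tr(\Sigma_0^{-1}\Sigma_1+\Sigma_1^{-1}\Sigma_0-2I)
 +\tr\bigl((\Sigma_0^{-1}+\Sigma_1^{-1})C\bigr)
 +\fro{\Sigma_0^{-1/2}(\tfrac12C+\Omega)\Sigma_1^{-1/2}}^2 .
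\]
Let the triples approach each other and keep terms of second order. With $ds^2$ as in \eqref{eq:metric}, the metric of $\mathcal G$ is
\[
 2\,ds^2+\fro{\Sigma^{-1/2}\omega\,\Sigma^{-1/2}}^2,\qquad \omega=dZ+\tfrac12(dB\,B^T-B\,dB^T).
\]
A curve in $\mathcal G$ is therefore at least $\sqrt2$ times as long as its projection to $(B,\Sigma)$. Every curve in the model has a lift that attains equality, obtained by integrating $\omega=0$. Hence $2\rho^2$ is the infimum of $4\sum_ia_i^2$ over $Z_0,Z_1$, that is, over all skew-symmetric $\Omega$. The infimum is attained because the objective is coercive.
\end{proof}

For $d=m=1$ and $\Sigma_0=\Sigma_1=1$, formula \eqref{eq:exact} gives $\rho=\sqrt2\arccosh(1+\Delta^2/4)$. The lower bound in Theorem~\ref{thm:sqrt2} is $\arccosh(1+\Delta^2/2)$. Their ratio tends to $\sqrt2$ as $\Delta\to\infty$, so that constant is sharp.

We now set Gaussians aside and find a hard problem about subspaces. Section~\ref{sec:hard} embeds it in \eqref{eq:exact}.

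\section{Optimization over projectors}
For symmetric $N\times N$ matrices, define the following maxima over projectors:
\begin{align*}
 \Com(E,H)&=\max_{\Pi}\ \fro{[\Pi,E]}^2-\fro{[\Pi,H]}^2,\\
 \Pair(A_1,A_2)&=\max_{\Pi_1\Pi_2=0}\ \tr(A_1\Pi_1)+\tr(A_2\Pi_2).
\end{align*}
Here $[X,Y]=XY-YX$. We show that both are hard to estimate within a small multiple of $N$. Two known results are used.
\begin{itemize}
\item[(i)] There is $\gamma>0$ such that estimating the maximum cut of an $n$-vertex graph of maximum degree three within $\gamma n$ is NP-hard~\cite{ak,bk}.
\item[(ii)] The group $\mathrm{SL}_3(\mathbb Z)$ has property (T)~\cite{bhv}. Explicitly, there is $c$ such that, in every orthogonal representation, each vector $v$ lies within $c\max_g\|gv-v\|$ of the invariant subspace. The maximum is over the six elementary matrices $g=I+e_ie_j^T$, $i\ne j$.
\end{itemize}

\subsection{A commutator problem}
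We first build a fixed number of matrices that force a projector to represent a set of vertices. Let $n\ge4$, take a prime $p\in[n,2n]$, and let $k=p^2+p+1\ge4n$. The group $\mathrm{SL}_3(\mathbb Z)$ acts $2$-transitively on the $k$ points of the projective plane over $\mathbb F_p$. Let it act on the second factor of $\R^n\otimes\R^k$ by permutations, and let $U_1,\dots,U_6$ be the images of the elementary matrices.

Label the vertices $v$ by distinct strings of $b=\lceil\log_2n\rceil$ bits. Let $D_v$ be the $k\times k$ diagonal matrix whose $i$th entry is $(-1)^{\langle v,\,i\bmod2^b\rangle}$, where the residue is written in binary. For $u\ne v$, the matrices $D_u$ and $D_v$ differ in at least $(k-2^b)/2\ge k/4$ entries. Set $U_7=\bigoplus_vD_v$ and $U_0=I$.

\begin{lemma}\label{lem:rigid}
Let $\Pi$ be a projector on $\R^n\otimes\R^k$ and let $\xi=\max_a\fro{[\Pi,U_a]}$. There is a diagonal $0/1$ matrix $\chi$ of order $n$ with $\fro{\Pi-\chi\otimes I}=O(\xi+\sqrt n)$.
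\end{lemma}
\begin{proof}
Apply (ii) to the action by conjugation. It shows that $\Pi$ is within $c\xi$ of its average $\bar\Pi$ over the finite permutation group. Let $\Pi_{\mathbf 1}$ be the projector onto the constant vectors in $\R^k$. By $2$-transitivity,
\[
 \bar\Pi=Y\otimes\Pi_{\mathbf 1}^\perp+Y'\otimes\Pi_{\mathbf 1},\qquad 0\preceq Y,Y'\preceq I.
\]
Thus $\fro{\Pi-Y\otimes I}\le\xi':=c\xi+\sqrt n$. Next,
\[
 k\sum_{u\ne v}Y_{uv}^2\le\sum_{u,v}Y_{uv}^2\fro{D_u-D_v}^2=\fro{[Y\otimes I,U_7]}^2\le(\xi+2\xi')^2.
\]
So $\Pi$ is within $\xi+3\xi'$ of $\diag(Y)\otimes I$. Now apply \eqref{eq:round}.
\end{proof}

\begin{proposition}\label{prop:com}
For some $\delta_1>0$, it is NP-hard to estimate $\Com(E,H)$ within $\delta_1N$, given rational symmetric matrices with $\|E\|,\|H\|\le1/2$.
\end{proposition}
\begin{proof}
Take a graph as in (i), with adjacency matrix $A$ and maximum cut $\kappa$. Let $\eta\in(0,1)$ be a small rational constant. Use ten copies of $\R^n\otimes\R^k$, indexed by $s,s',0,\dots,7$, so that $N=10nk$. Let $E$ be the symmetric block matrix with
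\[
 E_{ss}=\eta A\otimes I,\qquad E_{sa}=I,\qquad E_{as'}=U_a\qquad(0\le a\le7),
\]
and no other nonzero blocks apart from their transposes. Then $\|E\|=O(1)$. Let $H$ act on the ten copies by the scalars $\eta^{-2},2\eta^{-2},\dots,10\eta^{-2}$.

Suppose first that $\Pi$ is block diagonal, so that $[\Pi,H]=0$. Any two projectors $P,P'$ of order $nk$ satisfy $\fro{P-P'}^2+\fro{P+P'-I}^2=nk$. Therefore
\begin{gather*}
 \fro{[\Pi,E]}^2=32nk-2\zeta^2+\eta^2\fro{[\Pi_s,A\otimes I]}^2,\\
 \zeta^2:=\sum_{a=0}^7\Bigl(\fro{\Pi_s+\Pi_a-I}^2+\fro{\Pi_a+U_a\Pi_{s'}U_a^T-I}^2\Bigr).
\end{gather*}
For a diagonal $0/1$ matrix $\chi$, the quantity $\fro{[\chi,A]}^2$ is twice the size of the corresponding cut. Choosing $\Pi_s=\Pi_{s'}=\chi\otimes I$ and $\Pi_a=\Pi_s^\perp$ gives $\zeta=0$. Hence the value $32nk+2\eta^2k\kappa$ is attained.

In the other direction, $\fro{\Pi_s-U_a\Pi_{s'}U_a^T}\le2\zeta$ for every $a$. Since $U_0=I$, this yields $\fro{[\Pi_s,U_a]}\le4\zeta$. By Lemma~\ref{lem:rigid},
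\[
 \fro{[\Pi_s,A\otimes I]}^2\le2k\kappa+O\bigl(\sqrt{nk}\,(\zeta+\sqrt n)\bigr).
\]
Maximizing over $\zeta$ bounds the value of $\Pi$ by $32nk+2\eta^2k\kappa+O(\eta^4nk+\eta^2n\sqrt k)$.

Now let $\Pi$ be arbitrary, and let $u$ be the Frobenius norm of its off-diagonal blocks. Then $\fro{[\Pi,H]}^2\ge\eta^{-4}u^2$. By \eqref{eq:round}, some block diagonal projector lies within $2u$ of $\Pi$. The value of $\Pi$ exceeds the value of that projector by at most $O(\sqrt N\,u)-\eta^{-4}u^2\le O(\eta^4N)$. We conclude that
\[
 \frac{\Com(E,H)-32nk}{2\eta^2k}=\kappa+O\bigl(\eta^2n+n/\sqrt k\bigr).
\]
Fix $\eta$ so that the error is below $\gamma n/2$ for large $n$. Finally, multiply $E$ and $H$ by a common constant to meet the norm bound.
\end{proof}

\subsection{Pairs of orthogonal subspaces}
The objective of $\Pair$ is linear. Nevertheless, slightly tilting the orthogonality constraint produces the quadratic objective of $\Com$.

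\begin{proposition}\label{prop:pair}
For some $\delta_2>0$, it is NP-hard to estimate $\Pair(A_1,A_2)$ within $\delta_2N$, given rational symmetric matrices with $\|A_1\|,\|A_2\|\le1/2$.
\end{proposition}
\begin{proof}
Take $E,H$ of order $N$ as in Proposition~\ref{prop:com}, and a small constant $\beta\in(0,1/2)$. Put
\[
 G=E+H,\qquad G'=E-H,\qquad A_0=I-G\succeq0,\qquad T=\tfrac12(I+\beta G').
\]
The spectrum of $T$ lies in $[1/4,3/4]$. Define two isometries $\R^N\to\R^{2N}$ and two symmetric matrices by
\[
 V_1=\begin{pmatrix}I\\0\end{pmatrix},\qquad V_2=\begin{pmatrix}T\\(I-T^2)^{1/2}\end{pmatrix},\qquad
 A_i=V_iA_0V_i^T-\beta^{-2}(I-V_iV_i^T).
\]
Note that $V_1^TV_2=T$.

For a projector $\Pi$ on $\R^N$, let $\Pi^\sharp$ project onto the range of $T\Pi$. This range is the graph, over the range of $\Pi$, of a map equal to $\beta\Pi^\perp G'\Pi+O(\beta^2)$. Hence $\Pi^\sharp=\Pi+\beta(\Pi^\perp G'\Pi+\Pi G'\Pi^\perp)+O(\beta^2)$. Moreover $\tr(\Pi^\perp G'\Pi)=0$, and $2\tr(G\Pi^\perp G'\Pi)$ is the Frobenius inner product of $[\Pi,G]$ and $[\Pi,G']$. It follows that
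\begin{equation}\label{eq:f}
 f(\Pi):=\tr(A_0\Pi)+\tr\bigl(A_0(I-\Pi^\sharp)\bigr)
 =\tr A_0+\beta\bigl(\fro{[\Pi,E]}^2-\fro{[\Pi,H]}^2\bigr)+O(\beta^2N).
\end{equation}
The pair $\Pi_1=V_1\Pi V_1^T$, $\Pi_2=V_2(I-\Pi^\sharp)V_2^T$ is feasible and has the value $f(\Pi)$.

Conversely, take any feasible pair and put $\ell^2=\sum_i\fro{(I-V_iV_i^T)\Pi_i}^2$. Compressing $\Pi_i$ to the range of $V_i$ moves it by at most $2\ell$. By \eqref{eq:round}, there are projectors $\Pi,\Pi'$ on $\R^N$ with
\[
 \fro{\Pi_1-V_1\Pi V_1^T}\le4\ell,\qquad \fro{\Pi_2-V_2\Pi'V_2^T}\le4\ell.
\]
From $\Pi_1\Pi_2=0$ we get $\fro{\Pi T\Pi'}\le8\ell$. The nonzero singular values of $T\Pi$ are at least $1/4$, so $\fro{\Pi^\sharp\Pi'}\le32\ell$. Thus $\Pi'$ is within $64\ell$ of the matrix $(I-\Pi^\sharp)\Pi'(I-\Pi^\sharp)$, which is at most $I-\Pi^\sharp$. Since $0\preceq A_0\preceq2I$, the value of the pair is at most
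\[
 f(\Pi)+O(\sqrt N\,\ell)-\beta^{-2}\ell^2\le f(\Pi)+O(\beta^2N).
\]
Together with \eqref{eq:f}, this proves $\Pair(A_1,A_2)=\tr A_0+\beta\Com(E,H)+O(\beta^2N)$.

Fix $\beta$ small compared with $\delta_1$, and scale $A_1,A_2$ by a common constant to norm at most $1/4$. A perturbation of operator norm $\epsilon$ changes $\Pair$ by $O(\epsilon N)$, so we may round the matrices to rational ones in polynomial time.
\end{proof}

\section{Hardness for Gaussian models}\label{sec:hard}
We now choose the two Gaussians so that \eqref{eq:exact} computes $\Pair$. Let $d=3N$, partition matrices into $3\times3$ blocks of order $N$, and put
\[
 D=\diag(e^{\lambda}I,\ I,\ e^{-\lambda}I),\qquad
 \Phi_+(T)=\sum_i\bigl(\log\sigma_i(DTD^{-1})\bigr)_+^2,\qquad
 \Phi(T)=\Phi_+(T)+\Phi_+(T^{-1}).
\]
Thus $\Phi(T)=\sum_i\log^2\sigma_i(DTD^{-1})$. For large $\lambda$, this function charges for the ranks of the blocks above the diagonal. The next lemma gives a lower bound of this kind whose threshold for $\lambda$ does not depend on $N$.

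\begin{lemma}\label{lem:graded}
For $\theta,\epsilon\in(0,1)$ there is $\lambda_0(\theta,\epsilon)$ with the following property. Suppose that $\|T\|\le2$ and that $T_{12},T_{23},T_{13}$ have, respectively, at least $r_1,r_2,r$ singular values that are at least $\theta$. If $\lambda\ge\lambda_0$, then
\[
 \Phi_+(T)\ge\lambda^2(r_1+r_2+2r-\epsilon N).
\]
\end{lemma}
\begin{proof}
Set $\theta_0=\theta$ and $\theta_{j+1}=\theta_j^3/42$. For some $j\le\lceil3/\epsilon\rceil$, at most $\epsilon N/3$ singular values of $T_{13}$ lie in $[\theta_{j+1},\theta_j)$. Let $U,V$ be the left and right singular subspaces of $T_{13}$ for the values at least $\theta_j$. Their dimension is some $r'\ge r$. Let $U',V'$ be those for the values below $\theta_{j+1}$. Their codimension is some $q\le r'+\epsilon N/3$. Put $s_i=(r_i-q)_+$.

By interlacing, there are $s_1$-dimensional subspaces $U_1\subseteq U'$ and $V_1$ such that the compression of $T_{12}$ to the rows $U_1$ and columns $V_1$ has all singular values at least $\theta$. Likewise, there are $s_2$-dimensional subspaces $U_2$ and $V_2\subseteq V'$ for $T_{23}$. Here $U_1,U$ lie in the first block of coordinates, $U_2,V_1$ in the second, and $V,V_2$ in the third. The compression of $T$ to the rows $(U_1,U,U_2)$ and columns $(V_1,V,V_2)$ has the form
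\[
 \begin{pmatrix}G_1&0&E\\ *&G_2&0\\ *&*&G_3\end{pmatrix},\qquad
 \sigma_{\min}(G_i)\ge\theta_j,\qquad\|E\|\le\theta_{j+1}.
\]
The starred part has norm at most $4$. With $E$ replaced by zero, the inverse has norm at most $\theta_j^{-1}+4\theta_j^{-2}+16\theta_j^{-3}\le21\theta_j^{-3}$. So all singular values of the compression are at least $\theta_j^3/21-\theta_{j+1}=\theta_{j+1}$.

Passing from $T$ to $DTD^{-1}$ multiplies the determinant of this compression by $e^{\lambda(s_1+s_2+2r')}$. It multiplies the determinant of $G_2$ by $e^{2\lambda r'}$. A minor of order $h$ is at most the product of the $h$ largest singular values. Hence $x_i=\lambda^{-1}\log\sigma_i(DTD^{-1})$ satisfies
\[
 \sum_{i\le s_1+s_2+r'}x_i\ge s_1+s_2+2r'-\nu,\qquad
 \sum_{i\le r'}x_i\ge2r'-\nu,\qquad \nu:=\frac{3N}{\lambda}\log\frac1{\theta_{j+1}}.
\]
Use $x_+^2\ge4x-4$ for the first $r'$ indices and $x_+^2\ge2x-1$ for the next $s_1+s_2$. This gives
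\[
 \lambda^{-2}\Phi_+(T)\ge s_1+s_2+4r'-4\nu\ge r_1+r_2+2r-\tfrac23\epsilon N-4\nu.
\]
Since $j\le\lceil3/\epsilon\rceil$, we have $4\nu\le\epsilon N/3$ once $\lambda$ is large in terms of $\theta$ and $\epsilon$.
\end{proof}

\subsection{Regression models}
Let $A_1,A_2$ be symmetric of order $N$ and norm at most $1/2$, and put $P_i=(I+A_i)^{1/2}$. For small $\tau$ and large $\lambda$, set $L=\lambda^2/\tau^2$ and
\begin{equation}\label{eq:instance}
 R=\begin{pmatrix}I&\tau P_1&0\\ \tau P_1&I&\tau P_2\\0&\tau P_2&I\end{pmatrix},\qquad
 \Sigma_0=D^{-2},\qquad\Sigma_1=D^2,\qquad C=2\bigl(e^LR-\Sigma_0-\Sigma_1\bigr).
\end{equation}
We have $\|R-I\|\le2\tau$. For $\tau\le1/14$ and $\lambda\ge1$, it follows that $e^LI\preceq C\preceq3e^LI$. Take $m=d$, $B_0=0$ and $B_1=C^{1/2}$.

\begin{proposition}\label{prop:reduce}
For every $\delta>0$ there are $\tau$ and $\lambda$, independent of $N,A_1,A_2$ and with $e^\lambda$ an integer, such that the instance \eqref{eq:instance} satisfies
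\[
 \Bigl|\frac{\rho^2/2-dL^2-2L\log\det R}{2\lambda^2}-v\Bigr|\le\delta N,\qquad
 v:=2N+\tr A_1+\tr A_2-\Pair(A_1,A_2).
\]
\end{proposition}
\begin{proof}
Choose a small $\alpha>0$, put $\tau=\alpha^3$, and take $\lambda\ge\max\{1/\alpha,\lambda_0(\tau^3,\alpha)\}$ with $e^\lambda$ an integer. After rescaling $Z$, the matrix in Theorem~\ref{thm:exact} is $\frac12e^LD(R+Z)D^{-1}$. For $x\ge1$ we have $0\le\log(2x)-\arccosh x\le x^{-2}$, so $\arccosh^2x=\log^2(2x)+O(1)$. Expanding $(L+\log\sigma_i)^2$ shows that the fraction in the statement equals $\inf_Z\Psi(Z)+O(N/\lambda^2)$, where
\[
 \Psi(Z)=\frac1{\tau^2}\log\frac{\det(R+Z)}{\det R}+\frac{\Phi(R+Z)}{2\lambda^2}.
\]
It suffices to prove that $\inf\Psi=v+O(\alpha N)$. Because $Z$ is skew-symmetric,
\begin{equation}\label{eq:logdet}
 \log\frac{\det(R+Z)}{\det R}=\frac12\sum_i\log(1+\zeta_i^2),\qquad
 \frac{\sigma_i(Z)}{1+2\tau}\le\zeta_i\le\frac{\sigma_i(Z)}{1-2\tau},
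\end{equation}
where $\zeta_i=\sigma_i(R^{-1/2}ZR^{-1/2})$. We also record that, for projectors $\Pi_i$ of rank $r_i$,
\begin{equation}\label{eq:fit}
 \fro{P_1\Pi_1^\perp}^2+\fro{\Pi_2^\perp P_2}^2+r_1+r_2
 =2N+\tr A_1+\tr A_2-\tr(A_1\Pi_1)-\tr(A_2\Pi_2).
\end{equation}

\emph{Upper bound.} Let $\Pi_1,\Pi_2$ be optimal for $\Pair$. Let $W$ be skew-symmetric with $W_{12}=-P_1\Pi_1^\perp$, $W_{23}=-\Pi_2^\perp P_2$, and $W_{13}=W_{ii}=0$. Put $Z=\tau W$ and $T=R+Z$. By \eqref{eq:logdet}, the first term of $\Psi(Z)$ is at most $\fro{P_1\Pi_1^\perp}^2+\fro{\Pi_2^\perp P_2}^2+O(\tau N)$.

The matrix $T=I+O(\tau)$ is block tridiagonal with identity diagonal blocks. It has $T_{12}=\tau P_1\Pi_1$ and $T_{23}=\tau\Pi_2P_2$, so $T_{12}T_{23}=0$. With $\Xi=I-T_{21}T_{12}-T_{23}T_{32}$, block inversion gives
\[
 (T^{-1})_{12}=-T_{12}\Xi^{-1},\qquad (T^{-1})_{23}=-\Xi^{-1}T_{23},\qquad (T^{-1})_{13}=T_{12}\Xi^{-1}T_{23}.
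\]
Since $T_{12}\Xi=(I-T_{12}T_{21})T_{12}$, the last block equals $(I-T_{12}T_{21})^{-1}T_{12}T_{23}=0$. So each of $DTD^{-1}$ and $DT^{-1}D^{-1}$ is the sum of a matrix of norm $O(1)$ and a matrix of norm $O(e^\lambda)$ and rank at most $r_1+r_2$. Hence $\Phi(T)\le2\lambda^2(r_1+r_2)+O(\lambda N)$. By \eqref{eq:fit}, $\Psi(Z)\le v+O(\alpha N)$.

\emph{Lower bound: removing the large part of $Z$.} Let $Z$ be any skew-symmetric matrix. Use its canonical form to write $Z=\tau(W+W')$ with both parts skew-symmetric, where $W'$ carries the singular values of $Z/\tau$ above $5$ and $W$ carries the others. Let $h$ be the rank of $W'$. By \eqref{eq:logdet}, the first term of $\Psi(Z)$ is at least
\[
 \tfrac12\sum_i\min\{\sigma_i(Z)/\tau,5\}^2-O(\tau N)=\tfrac12\fro W^2+\tfrac{25}2h-O(\tau N).
\]
Put $T=R+\tau W$ and $\tilde T=T^{-1}$. Then $\|T-I\|\le7\tau\le1/2$, so $\|T\|,\|\tilde T\|\le2$. Consequently $DTD^{-1}$ and its inverse have norm at most $e^{3\lambda}$. The matrices $R+Z$ and $T$ differ by rank $h$, and so do their inverses. Interlacing gives $\Phi(R+Z)\ge\Phi(T)-18\lambda^2h$. Since $25/2>9$,
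\begin{equation}\label{eq:trunc}
 \Psi(Z)\ge\fro{W_{12}}^2+\fro{W_{23}}^2+\frac{\Phi(T)}{2\lambda^2}-O(\tau N).
\end{equation}

\emph{Lower bound: extracting projectors.} Write $T_{12}=\tau X_1$ and $T_{23}=\tau X_2$, so that $W_{12}=X_1-P_1$ and $W_{23}=X_2-P_2$. Let $\Pi_1$ project onto the right singular vectors of $X_1$ with singular value at least $\alpha$. Define $\Pi_2$ in the same way from the left singular vectors of $X_2$. Let $r_1,r_2$ be their ranks. Since $\|X_1\Pi_1^\perp\|,\|\Pi_2^\perp X_2\|\le\alpha$,
\[
 \fro{W_{12}}^2+\fro{W_{23}}^2\ge\fro{P_1\Pi_1^\perp}^2+\fro{\Pi_2^\perp P_2}^2-O(\alpha N).
\]
We have $\tilde T_{12}=-\tau X_1+O(\tau^2)$ and $\tilde T_{23}=-\tau X_2+O(\tau^2)$. For small $\alpha$, these blocks, like $T_{12}$ and $T_{23}$, have at least $r_1$ and $r_2$ singular values above $\tau^3$. Let $r$ and $\tilde r$ count the singular values of $T_{13}$ and $\tilde T_{13}$ that are at least $\tau^3$. Lemma~\ref{lem:graded}, applied to $T$ and to $\tilde T$, yields
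\[
 \Phi(T)/(2\lambda^2)\ge r_1+r_2+r+\tilde r-\alpha N.
\]
Combining these bounds with \eqref{eq:fit} and \eqref{eq:trunc}, we obtain
\begin{equation}\label{eq:almost}
 \Psi(Z)\ge2N+\tr A_1+\tr A_2-\bigl[\tr(A_1\Pi_1)+\tr(A_2\Pi_2)-r-\tilde r\bigr]-O(\alpha N).
\end{equation}

\emph{Lower bound: restoring orthogonality.} The $(1,3)$ block of $T\tilde T=I$ reads
\[
 T_{12}\tilde T_{23}=-T_{11}\tilde T_{13}-T_{13}\tilde T_{33}.
\]
The left side is $-\tau^2X_1X_2+O(\tau^3)$. The right side is within $O(\tau^3)$ of a matrix of rank at most $r+\tilde r$. So $X_1X_2$ is within $O(\tau)$ of such a matrix. By construction $\Pi_1=Y_1X_1$ and $\Pi_2=X_2Y_2$ for some $Y_i$ with $\|Y_i\|\le1/\alpha$. Hence $\Pi_1\Pi_2$ is within $O(\tau/\alpha^2)=O(\alpha)$ of a matrix of rank at most $r+\tilde r$.

Intersect the range of $\Pi_2$ with the kernel of that matrix. This removes at most $r+\tilde r$ dimensions and leaves a projector $\Pi_2'$ with $\|\Pi_1\Pi_2'\|=O(\alpha)$. It lowers $\tr(A_2\Pi_2)$ by at most $(r+\tilde r)/2$. The projector $\Pi_2''$ onto the range of $\Pi_1^\perp\Pi_2'$ satisfies $\Pi_1\Pi_2''=0$ and $\|\Pi_2''-\Pi_2'\|=O(\alpha)$. The bracket in \eqref{eq:almost} is therefore at most $\Pair(A_1,A_2)+O(\alpha N)$. Thus $\Psi(Z)\ge v-O(\alpha N)$.
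\end{proof}

\begin{theorem}\label{thm:main}
There are absolute constants $\varepsilon_0>0$ and $K$ such that approximating the Fisher--Rao distance \eqref{eq:rho} within a factor $1+\varepsilon_0$ is NP-hard. This holds even when $m=d$, $B_0=0$, $\|B_1\|\le K$, and $\Sigma_0=\Sigma_1^{-1}$ is diagonal with three distinct entries, all in $[1/K,K]$.
\end{theorem}
\begin{proof}
Start from an instance of Proposition~\ref{prop:pair} and apply Proposition~\ref{prop:reduce} with $\delta=\delta_2/2$. Then $\tau$, $\lambda$ and $L$ are absolute constants. The instance \eqref{eq:instance} obeys the stated bounds, and Theorem~\ref{thm:exact} with $Z=0$ gives $\rho^2=O(N)$.

The covariances are rational. The matrices $I+A_i$, $R$ and $C$ have their spectra in a fixed compact subset of $(0,\infty)$. So $C^{1/2}$ and $\log\det R$ can be computed to inverse polynomial accuracy in polynomial time. In particular, for any constant $\epsilon\in(0,1)$ we can compute a rational $B_1$ with $(1-\epsilon)C\preceq B_1B_1^T\preceq C$. By Lemma~\ref{lem:C}, this changes $\rho^2$ by $O(\epsilon N)$.

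A $(1+\varepsilon_0)$-approximation on the rational instance thus determines $\rho^2$ within $O((\varepsilon_0+\epsilon)N)$. For small enough $\varepsilon_0$ and $\epsilon$, Proposition~\ref{prop:reduce} converts it into an estimate of $\Pair(A_1,A_2)$ within $\delta_2N$.
\end{proof}

\subsection{Graphical models}
Join every vertex of a $d$-clique to every vertex of an independent set. The resulting \emph{complete split graph} is chordal, so its Gaussian model is decomposable. Its precision matrices are exactly the matrices \eqref{eq:block} with $\Gamma$ diagonal. The graph does not impose $\Gamma=I$, but duplicating the regressors makes departures from $\Gamma=I$ expensive.

\begin{theorem}\label{thm:graph}
For some absolute $\varepsilon_1>0$, approximating the Fisher--Rao distance in a Gaussian graphical model within a factor $1+\varepsilon_1$ is NP-hard. This holds even for complete split graphs and precision matrices of bounded condition number.
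\end{theorem}
\begin{proof}
Take an instance from the proof of Theorem~\ref{thm:main}, with distance $\rho=O(\sqrt d)$, and a constant $\epsilon\in(0,1)$. Choose a perfect square $q=O(d/\epsilon^3)$ with $q\ge2\rho^2/\epsilon^3$. Let $\Delta'=q^{-1/2}[\Delta\ \cdots\ \Delta]$ consist of $q$ copies of $\Delta$, so that $\Delta'\Delta'^T=C$. Use an independent set of size $qm$ and the precision matrices $S(0,\Sigma_0,I)$ and $S(\Delta',\Sigma_1,I)$. They are rational, and their condition numbers are bounded by \eqref{eq:block}. Let $\rho'$ be their distance in the graphical model. Curves with $\Gamma=I$ are admissible, so $\rho'\le\rho$ by Lemma~\ref{lem:C}.

Now take any admissible curve on $[0,1]$ with constant speed and length $\ell\le2\rho$. Call column $j$ \emph{bad} if $\Gamma_{jj}<e^{-\epsilon}$ at some time. Since $\Gamma_{jj}=1$ at both ends, a bad column contributes at least $2\epsilon^2$ to the energy through the last term of \eqref{eq:split}. Hence there are at most $2\rho^2/\epsilon^2\le\epsilon q$ bad columns.

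Delete the bad columns of $B$ and discard $\Gamma$. By \eqref{eq:split}, what remains is a curve in a regression model with energy at most $e^\epsilon\ell^2$. Each column of $\Delta$ keeps at least $(1-\epsilon)q$ copies, so the new displacement has Gram matrix $C'\succeq(1-\epsilon)C$. Lemma~\ref{lem:C} gives $e^\epsilon\ell^2\ge(1-\epsilon)\rho^2$. Therefore
\[
 e^{-\epsilon}(1-\epsilon)\rho^2\le\rho'^2\le\rho^2.
\]
Taking $\epsilon$ and $\varepsilon_1$ small compared with $\varepsilon_0$ completes the reduction.
\end{proof}

A graphical model is an exponential family with an explicit log-partition function, and its Fisher metric is half the Hessian of $-\log\det$. Unless $\mathrm P=\mathrm{NP}$, Theorem~\ref{thm:graph} therefore rules out a general approximation scheme for such families. It does the same for the Riemannian distance that the log-determinant barrier induces on a spectrahedron~\cite{nt}.

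\section{Conclusions and future work}
We have shown that the Fisher--Rao distance in Gaussian linear regression can be approximated within $\sqrt2$ in closed form, and that it has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. The hardness persists for well-conditioned inputs and extends to decomposable graphical models.

Our reduction gives a very small $\varepsilon_0$, which we have not tried to compute, and the best achievable factor for regression remains to be found. The reduction does not apply to a bounded number of regressors. We also do not know whether graphical models on arbitrary graphs admit any constant-factor approximation.

\end{document}
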